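\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\xtar}{x_{\mathrm{target}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

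\title[Arbitrarily Weak Graphon Control]{Arbitrarily Weak Graphon Control of Smooth Bounded-Confidence Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much a network must be altered to keep a bounded-confidence population from fragmenting. For influence functions that vanish smoothly at the confidence radius, an arbitrarily small alteration is enough. Take any continuous symmetric graphon and any continuous initial profile in $\Rbb^d$, subject to a local spanning condition if $d\ge2$. We prove that a time-dependent symmetric perturbation of the graphon, as small as desired in the uniform norm, brings the whole population to consensus. For the mean-field graphon one short pulse suffices. With Lipschitz data, a pulse of size $\delta$ then takes effect within time $O(\delta^{-3})$, and an example requires time at least of order $\delta^{-1}$. For scalar opinions and directed row-stochastic controls with any cap $\Lambda>1$, the attainable consensus values agree with the attainable means, up to endpoints. If the uncontrolled population splits across a gap wider than the confidence radius, these values contain an explicit interval that does not shrink as $\Lambda\downarrow1$.
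\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider a continuum of agents, labelled by $\xi\in I=[0,1]$, whose opinions $x(t,\xi)\in\Rbb^d$ obey
\begin{equation}\label{eqn:dynamics}
    \partial_t x(t,\xi)=\int_I w(t,\xi,\zeta)\,\phi\bigl(x(t,\zeta)-x(t,\xi)\bigr)\,d\zeta,
    \qquad x(0,\xi)=x_0(\xi).
\end{equation}
The graphon $w\ge0$ records how much attention the receiver $\xi$ pays to the sender $\zeta$. We take $\phi(z)=a(|z|)z$, where $a$ is positive on $[0,1)$ and zero on $[1,\infty)$. An agent is thus attracted by the opinions within one confidence radius of its own and ignores all others. The population \emph{reaches consensus at} $x_\infty$ if $x(t,\cdot)\to x_\infty$ uniformly on $I$ as $t\to\infty$.

\subsection{Bounded confidence and fragmentation}

For the mean-field graphon $w\equiv1$, equation \eqref{eqn:dynamics} is a continuous-time, symmetric form of the Hegselmann--Krause model \cite{HK}. Its opinion distribution converges to finitely many clusters at mutual distance at least one \cite{BHT,CFT}. In simulations, a population spread over many confidence radii ends in several clusters. Regularity of the initial profile does not rule this out: see Wedin and Hegarty \cite{WH} for the discrete-time model, and Section~\ref{sec:example} for \eqref{eqn:dynamics}. Once the clusters are separated, no choice of $w$ can move them.

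\subsection{The control problem}

Miller and Su \cite{MS} proposed to treat $w$ as an open-loop control, chosen for instance by a platform that ranks its users' feeds. Their controls take values in
\begin{equation}\label{eqn:U}
    \Ucal_\Lambda=\Bigl\{w\in L^\infty(I^2):\ 0\le w\le\Lambda,\ \int_I w(\xi,\zeta)\,d\zeta=1\text{ for every }\xi\Bigr\},
\end{equation}
and, for $d=1$, their cost is
\begin{equation}\label{eqn:J}
    J[x,w]=\int_0^T\Bigl(\Var(x(t))+\beta\|w(t)\|_{L^2(I^2)}^2\Bigr)dt+\gamma|\overline x(T)-\xtar|^2,
\end{equation}
where $\overline x=\int_Ix\,d\xi$ and $\Var(x)=\int_I|x-\overline x|^2d\xi$. Under a bound on the variation of $w$ in the receiver label, they prove that minimizers exist and are limits of finite-agent minimizers. In a numerical experiment, they also train a control that keeps one bounded-confidence population from fragmenting.

That experiment raises a question which an existence theorem leaves open: \emph{which populations can be brought to consensus through the network, at which opinions, and how strong must the control be?} One might expect a threshold. The forces that create clusters are of order one, while a control with cap $\Lambda=1+\delta$ reallocates at most a fraction $\delta$ of anyone's attention. We show that for continuous profiles there is no threshold.

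\subsection{Related work and contribution}

The closest controllability results concern finitely many agents and strong controls. Nugent, Gomes and Wolfram \cite{NGW} steer a connected chain of scalar opinions to any interior target, provided edge weights can be driven towards zero fast enough. Li, Motsch and Weber \cite{LMW} enforce consensus by stopping or deflecting each agent that is about to lose a neighbour. Piccoli and Pouradier Duteil \cite{PPD} control the influence weights of the agents, and Chen and Zaman \cite{CZ} optimize shadow-banning policies numerically.

Blondel, Hendrickx and Tsitsiklis \cite{BHT} observed that a small mass between two clusters can slowly pull them together. For the sharp cutoff, they showed that one added agent of vanishing weight can do so exactly when the distance between the clusters is at most one plus the ratio of the smaller weight to the larger. This bridging mechanism underlies our results. Here, however, no agent may be added, the clusters may be arbitrarily far apart, and every bridge must be produced by a small change of a heterogeneous network. The general idea that instability gives weak controls large effects is familiar from the control of chaos \cite{OGY}. The following summarizes Theorems~\ref{thm:main} and~\ref{thm:steering}.

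\begin{mainresult}
Assume that $a$ is $C^1$ and $\sqrt a$ is Lipschitz. Let $x_0:I\to\Rbb^d$ be continuous. If $d\ge2$, assume that the opinions at distance less than $1/2$ from any given one do not lie in a hyperplane.
\begin{enumerate}[(i)]
    \item For every continuous symmetric graphon $w_0$ and every $\delta>0$, some symmetric control with $\|w(t)-w_0\|_\infty\le\delta$ brings the population to consensus. It is row-stochastic if $w_0$ is.
    \item If $w_0\equiv1$, the graphon need only be perturbed during an arbitrarily short initial time interval. If moreover $x_0$ is Lipschitz, all opinions are within distance $1/2$ of each other by time $O(\delta^{-3})$.
    \item Let $d=1$ and $\Lambda>1$. Apart from endpoints, every value to which controls in $\Ucal_\Lambda$ can move the mean is an attainable consensus value. Suppose that for $w\equiv1$ the opinion distribution converges to clusters $z_1<\dots<z_k$, $k\ge2$, of masses $m_1,\dots,m_k$, with both outer gaps larger than one. Then consensus is attainable at every point of
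    \[
        \bigl(z_1+(1-m_1),\ z_k-(1-m_k)\bigr).
    \]
\end{enumerate}
\end{mainresult}

The interval in (iii) does not depend on $\Lambda$. However tightly its amplification is capped, a platform can place the consensus at any point between the extreme clusters that is at least one confidence radius away from both. The hypotheses include the influence function $a(u)=a(0)(1-u^2)_+^2$ of \cite{MS}, but not the sharp cutoff. The controls depend on $x_0$ and come from a fixed point theorem, so they are not explicit.

Section~\ref{sec:setting} fixes notation and collects basic estimates. Section~\ref{sec:profile} obtains consensus when the initial profile may also be perturbed. Section~\ref{sec:control} produces that perturbation through the network and proves (i) and (ii). Section~\ref{sec:steering} proves (iii). It also shows that, for a large enough variation bound, minimizers of \eqref{eqn:J} have total disagreement bounded independently of $T$. The appendix, Section~\ref{sec:example}, gives a Lipschitz profile that fragments without control and needs time at least of order $\delta^{-1}$ with it.

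\section{Setting and Notations}\label{sec:setting}

\subsection{The Bounded-Confidence Dynamics}

The following assumption is in force throughout.

\begin{assumption}\label{ass:phi}
We have $\phi(z)=a(|z|)z$, where $a\in C^1([0,\infty))$ is positive on $[0,1)$ and zero on $[1,\infty)$, and $\sqrt a$ is Lipschitz with constant $\ell$.
\end{assumption}

In particular $\phi$ is $C^1$ with compact support. Set
\[
    a_0:=\min_{[0,1/2]}a,\qquad r:=\min\Bigl\{\frac12,\frac{\sqrt{a_0}}{6\ell}\Bigr\}.
\]
Let $\Xcal:=C(I;\Rbb^d)$ with the uniform norm. For $E\subset I$, we write $|E|$ for its measure and $x(t,E)$ for its set of opinions. The positive constants $c$ and $C$ may change from line to line.

For bounded measurable $w$, Picard iteration gives a unique solution of \eqref{eqn:dynamics}. It stays in $\Xcal$ if $x_0\in\Xcal$ and the maps $\xi\mapsto w(t,\xi,\cdot)\in L^1(I)$ are continuous. A continuous kernel defines a globally Lipschitz vector field on $\Xcal$, so its flow maps are homeomorphisms of $\Xcal$. They commute with the rigid motions of $\Rbb^d$.

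\begin{definition}\label{def:spanning}
A profile $x_0\in\Xcal$ is \emph{locally spanning} if, for every $\xi\in I$, the opinions of the labels in
\[
    N_\xi:=\{\zeta\in I:|x_0(\zeta)-x_0(\xi)|<1/2\}
\]
affinely span $\Rbb^d$.
\end{definition}

For $d=1$, every nonconstant continuous profile is locally spanning. In general it suffices that no subarc of $x_0$ lie in a hyperplane.

\subsection{Symmetric Controls and Block Kernels}\label{subsec:blocks}

Let $\Wcal$ be the set of continuous, symmetric, nonnegative functions on $I^2$. A \emph{symmetric control} is a piecewise constant map $[0,\infty)\to\Wcal$ with finitely many switches. A kernel is \emph{row-stochastic} if each row $w(\xi,\cdot)$ has integral one. A \emph{block} of $w$ is a closed interval of positive length on which $\xi\mapsto w(\xi,\cdot)$ is constant.

We need a version of cell averaging that preserves continuity. Choose closed intervals $J_k\subset(\frac{k-1}K,\frac kK)$ of positive length, $1\le k\le K$, which we call \emph{joints}. Let $B_0,\dots,B_K$ be the closures of the complementary intervals in $I$. Let $\pi_k$ be the continuous function that equals $1$ on $B_k$, equals $0$ on the other $B_l$, and is affine on the joints. Then $\sum_k\pi_k=1$. For $w\in\Wcal$ put
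\begin{equation}\label{eqn:Pi}
    \Pi w(\xi,\zeta):=\sum_{k,l=0}^K\overline w_{kl}\,\pi_k(\xi)\pi_l(\zeta),
    \qquad
    \overline w_{kl}:=\frac{\iint w(\xi,\zeta)\pi_k(\xi)\pi_l(\zeta)\,d\xi\,d\zeta}{\int\pi_k\int\pi_l}.
\end{equation}
The kernel $\Pi w$ is symmetric and Lipschitz, lies between $\min w$ and $\max w$, and has $B_0,\dots,B_K$ as blocks. It is row-stochastic if $w$ is, since then $\sum_l\overline w_{kl}\int\pi_l=1$. Each $\pi_k$ is supported in an interval of length $2/K$. Hence $\|\Pi w-w\|_\infty\to0$ as $K\to\infty$, uniformly in the choice of joints.

\subsection{Basic Estimates}

Along a solution, define the local mass and the local dissipation by
\begin{align*}
    \rho(t,\xi)&:=\int_Ia\bigl(|x(t,\zeta)-x(t,\xi)|\bigr)\,d\zeta,\\
    D(t,\xi)&:=\int_Ia\bigl(|x(t,\zeta)-x(t,\xi)|\bigr)\,|x(t,\zeta)-x(t,\xi)|^2\,d\zeta.
\end{align*}
The first lemma records three standard properties of attractive dynamics.

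\begin{lemma}\label{lem:basic}
Let $x$ solve \eqref{eqn:dynamics} with $x_0\in\Xcal$ and bounded $w\ge0$.
\begin{enumerate}[(i)]
    \item The closed convex hull of $x(t,I)$ is nonincreasing in $t$.
    \item If $w$ is symmetric, then $\overline x$ is constant. If moreover $w\ge\kappa\ge0$, then
    \begin{equation}\label{eqn:dissipation}
        \kappa\int_0^T\!\!\int_ID(t,\xi)\,d\xi\,dt\le\Var(x(0))-\Var(x(T)).
    \end{equation}
    \item Let $w$ be piecewise constant in time and continuous in the labels. Let $E\subset I$ be compact, and suppose that $w\ge\kappa$ on $E\times S$ for some $S\subset E$. At almost every time at which $\diam x(t,E)\le1/2$,
    \[
        \frac d{dt}\diam x(t,E)\le-\kappa a_0|S|\diam x(t,E)+2\sup_{\xi\in E}\int_{I\setminus E}w\,\bigl|\phi(x(\zeta)-x(\xi))\bigr|\,d\zeta.
    \]
    In particular, a positive kernel in $\Wcal$ takes every profile of diameter at most $1/2$ to consensus exponentially fast.
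\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} For a unit vector $e$, let $M(t)=\sup_Ie\cdot x(t)$. Then $\partial_t(e\cdot x)\le C(M-e\cdot x)$, and Gr\"onwall's inequality shows that $M$ does not increase.

\emph{(ii)} Exchanging $\xi$ and $\zeta$ and using that $\phi$ is odd gives $\frac d{dt}\overline x=0$ and $\frac d{dt}\Var(x)=-\iint w\,a(|z|)|z|^2$, where $z=x(\zeta)-x(\xi)$.

\emph{(iii)} It suffices to bound $e\cdot(\partial_tx(\xi)-\partial_tx(\xi'))$, where $\xi,\xi'\in E$ realize the diameter and $e$ is the direction of $x(\xi)-x(\xi')$. Every $\zeta\in E$ satisfies $e\cdot x(\xi')\le e\cdot x(\zeta)\le e\cdot x(\xi)$. Its contribution is therefore nonpositive, and it is at most $-\kappa a_0\diam x(t,E)$ when $\zeta\in S$.
\end{proof}

The next lemma says that a sender can separate two nearby receivers only by dissipating variance. This is where the regularity of $\sqrt a$ enters. Define the Lipschitz function
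\[
    \psi(u):=-\tfrac14a(u)+\tfrac32\ell\,u\sqrt{a(u)},\qquad u\ge0.
\]

\begin{lemma}\label{lem:pair}
If $y,y',z\in\Rbb^d$ and $|y-y'|\le r$, then
\[
    (y-y')\cdot\bigl[\phi(z-y)-\phi(z-y')\bigr]\le|y-y'|^2\bigl[\psi(|z-y|)+\psi(|z-y'|)\bigr].
\]
\end{lemma}

\begin{proof}
Write $\Delta=|y-y'|$, $u=|z-y|$ and $u'=|z-y'|$, so that $|u-u'|\le\Delta$. The left-hand side equals
\[
    -\frac{a(u)+a(u')}2\,\Delta^2-\frac{a(u)-a(u')}2\,(u^2-u'^2).
\]
Since $|a(u)-a(u')|\le\ell\Delta(\sqrt{a(u)}+\sqrt{a(u')})$, this is at most
\[
    \Delta^2\sum_{v=u,u'}\Bigl[-\frac{a(v)}2+\frac\ell2\sqrt{a(v)}\,(2v+\Delta)\Bigr].
\]
If $v\ge\Delta$, the second term in the bracket is at most $\frac32\ell v\sqrt{a(v)}$. If $v<\Delta$, then $a(v)\ge a_0$, and that term is at most $\frac32\ell r\,a(v)/\sqrt{a_0}\le a(v)/4$.
\end{proof}

We will combine this with two consequences of the Cauchy--Schwarz inequality. For any weight $k$ with $\kappa\le k\le\kappa^{-1}$,
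\begin{equation}\label{eqn:psi}
\begin{aligned}
    \int_Ik(\zeta)\,\psi\bigl(|x(t,\zeta)-x(t,\xi)|\bigr)\,d\zeta&\le-\frac\kappa4\rho(t,\xi)+C\sqrt{D(t,\xi)},\\
    \int_I\bigl|\phi(x(t,\zeta)-x(t,\xi))\bigr|\,d\zeta&\le C\sqrt{D(t,\xi)}.
\end{aligned}
\end{equation}

\section{Consensus after a Perturbation of the Initial Profile}\label{sec:profile}

In this section we allow a small change of the initial profile as well as of the kernel. We first show that such a change can shrink every block to a small diameter. We then place the joints where they cannot be pulled apart.

Fix $\kappa\in(0,1]$ and a closed ball $\Omega\subset\Rbb^d$. In the three lemmas below, $w\in\Wcal$ is independent of time, $\kappa\le w\le\kappa^{-1}$, and the initial profiles take values in $\Omega$. By Lemma~\ref{lem:basic}(i), so do the solutions. Fix $n\ge2$ and a partition of $\Omega$ into $n-1$ Borel \emph{cells} of diameter at most $r$.

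The first lemma shows that, late in the evolution, a block cannot contain $n$ well-separated groups of appreciable mass. It is essential that the bound is uniform in the initial profile.

\begin{lemma}\label{lem:groups}
Let $S_1,\dots,S_n$ be subsets of one block of $w$, each of measure at least $\nu>0$. Then every solution satisfies, for all $T>0$,
\[
    \min_{i<j}\dist\bigl(x(T,S_i),x(T,S_j)\bigr)\le\exp\bigl(-c\nu T+C\sqrt{T/\nu}\,\bigr),
\]
where $c$ and $C$ depend only on $\phi$, $\kappa$, $\Omega$ and $n$.
\end{lemma}

\begin{proof}
Denote the left-hand side by $\Delta_*$, and assume $\Delta_*>0$. Choose independent labels $\xi_j$, uniformly distributed in $S_j$, and set
\[
    \Delta(t):=\min_{i<j}|x(t,\xi_i)-x(t,\xi_j)|.
\]
Two of the $n$ opinions share a cell, so $\Delta(t)\le r$ at all times. The $n$ agents have the same row of $w$, and hence follow the same Lipschitz vector field. Since $\Delta(T)\ge\Delta_*$, the function $\log\Delta$ is Lipschitz on $[0,T]$. Applying Lemma~\ref{lem:pair} and \eqref{eqn:psi} to a closest pair gives, for almost every $t$,
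\begin{equation}\label{eqn:logDelta}
    \frac d{dt}\log\Delta\le-\frac\kappa2\min_j\rho(t,\xi_j)+C\sum_{j=1}^n\sqrt{D(t,\xi_j)}.
\end{equation}

Call a cell \emph{light} at time $t$ if the labels with opinions in it have measure less than $\nu/(2n^2)$. The light cells together carry mass at most $\nu/(2n)$, and each $\xi_j$ has density at most $1/\nu$. Thus, with probability at least $1/2$, none of the opinions $x(t,\xi_j)$ lies in a light cell. It follows that
\[
    \mathbb E\min_j\rho(t,\xi_j)\ge\frac{a_0\nu}{4n^2}.
\]
The same density bound, together with Cauchy--Schwarz and \eqref{eqn:dissipation}, gives
\[
    \mathbb E\int_0^T\sqrt{D(t,\xi_j)}\,dt\le\Bigl(\frac T\nu\int_0^T\!\!\int_ID\,d\xi\,dt\Bigr)^{1/2}\le C\sqrt{T/\nu}.
\]
Integrating \eqref{eqn:logDelta} and using $\Delta(0)\le1$, we obtain
\[
    \log\Delta_*\le\mathbb E\log\Delta(T)\le-c\nu T+C\sqrt{T/\nu}.\qedhere
\]
\end{proof}

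We next redistribute a small fraction of each block so that, at a prescribed time $T$, it is spread over the whole range of opinions of that block. By Lemma~\ref{lem:groups}, this range must then be small. The redistribution alters the dynamics, so it is found as a fixed point.

\begin{lemma}\label{lem:collapse}
Let $B_0,\dots,B_K$, $K\ge0$, be disjoint blocks of $w$, and let $y\in\Xcal$. For every $\eta\in(0,1)$ and $T>0$ there is an increasing homeomorphism $\sigma$ of $I$, with $\|\sigma-\mathrm{id}\|_\infty\le\eta$, such that the solution starting from $y\circ\sigma$ satisfies
\begin{equation}\label{eqn:collapse}
    \max_k\diam x(T,B_k)\le4n\exp\bigl(-c\eta T+C\sqrt{T/\eta}\,\bigr).
\end{equation}
The constants depend only on $\phi$, $\kappa$, $\Omega$, $n$ and $\min_k|B_k|$.
\end{lemma}

\begin{proof}
A block on which $y$ is constant has diameter zero at all times. We discard such blocks, and $\sigma$ will be the identity on them. Consider the closed convex set
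\[
    \mathcal H:=\Bigl\{h\in L^1(I):\ h\ge1-\eta,\ \ \int_{B_k}h=|B_k|\text{ for all }k,\ \ h=1\text{ outside }\bigcup_kB_k\Bigr\}.
\]
For $h\in\mathcal H$, let $X^h$ solve \eqref{eqn:dynamics} with kernel $w(\xi,\zeta)h(\zeta)$ and initial profile $y$. Since $\int h=1$, this equation is globally Lipschitz on $\Xcal$, uniformly in $h$. By Gr\"onwall's inequality, $h\mapsto X^h(T)$ is continuous from $\mathcal H$ to $\Xcal$, with bounded and equicontinuous range. The closure $\mathcal K$ of this range is compact.

Fix $b_k\in B_k$. For $Y\in\mathcal K$, put $L_k(Y):=\max_{B_k}|Y-Y(b_k)|$. The agents of $B_k$ follow a common Lipschitz vector field, so
\[
    L_k(Y)\ge e^{-CT}\max_{B_k}|y-y(b_k)|>0\qquad\text{for all }Y\in\mathcal K.
\]
For $1\le j\le n$, let $\chi_j\ge0$ be continuous and positive exactly on $(\frac{2j-1}{2n},\frac jn)$. Let $f_{kj}(Y)$ be the probability density on $B_k$ proportional to
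\[
    \chi_j\bigl(|Y(\xi)-Y(b_k)|/L_k(Y)\bigr).
\]
This function has positive integral by the intermediate value theorem. Hence $Y\mapsto f_{kj}(Y)$ is well defined and continuous from $\mathcal K$ to $C(B_k)$. Define $\Phi(h)=1$ outside the blocks, and
\[
    \Phi(h):=1-\eta+\frac{\eta|B_k|}n\sum_{j=1}^nf_{kj}\bigl(X^h(T)\bigr)\qquad\text{on }B_k.
\]
The map $\Phi:\mathcal H\to\mathcal H$ is continuous and has relatively compact range. By Schauder's theorem it has a fixed point $h$.

Let $\sigma$ be the inverse of $\xi\mapsto\int_0^\xi h$. From $h\ge1-\eta$ and $\int h=1$ we get $\|\sigma-\mathrm{id}\|_\infty\le\eta$. The map $\sigma$ sends each block onto itself and fixes all other labels. Since $w$ is symmetric, it follows that $w(\sigma(\xi),\sigma(\zeta))=w(\xi,\zeta)$. Moreover, $\sigma$ pushes Lebesgue measure forward to $h\,d\zeta$. A change of variables now shows that $x(t,\xi):=X^h(t,\sigma(\xi))$ solves \eqref{eqn:dynamics} with kernel $w$ and initial profile $y\circ\sigma$.

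Fix $k$, and let $S_j$ be the preimage under $\sigma$ of $\{f_{kj}(X^h(T))>0\}$. The identity $h=\Phi(h)$ gives $|S_j|\ge\eta|B_k|/n$. By the choice of the $\chi_j$, for $i\ne j$,
\[
    \dist\bigl(x(T,S_i),x(T,S_j)\bigr)\ge\frac{L_k(X^h(T))}{2n}\ge\frac{\diam x(T,B_k)}{4n}.
\]
Lemma~\ref{lem:groups} yields \eqref{eqn:collapse}.
\end{proof}

For $w\equiv1$, all of $I$ is one block. This already has a consequence for the uncontrolled model.

\begin{corollary}\label{cor:generic}
For $w\equiv1$ and any $d\ge1$, the initial profiles that reach consensus form an open dense subset of $\Xcal$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:basic}(iii), consensus holds exactly when $\diam x(T,I)<1/2$ for some $T$. This is an open condition. Density follows from Lemma~\ref{lem:collapse}, taking first $\eta$ small and then $T$ large.
\end{proof}

For a heterogeneous kernel, shrinking the blocks is not enough, because the population may tear at the joints. The following lemma shows that a tight group of fixed mass, even one whose members have different rows, cannot be dispersed without a fixed loss of variance.

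\begin{lemma}\label{lem:anchor}
For every $\theta>0$ there is $s_0>0$, and for every $s\in(0,s_0]$ there is $\varepsilon>0$, with the following property. If $E\subset I$ is compact, $T>0$, and a solution satisfies
\[
    |E|\ge\theta,\qquad\diam x(0,E)\le s/4,\qquad\Var(x(0))-\Var(x(T))\le\varepsilon,
\]
then $\diam x(T,E)\le s$. Here $s_0$ depends only on $\phi,\kappa,\theta$, and $\varepsilon$ only on $\phi,\kappa,\theta,s$.
\end{lemma}

\begin{proof}
By \eqref{eqn:dissipation}, some $\zeta_0\in E$ satisfies $\int_0^TD(t,\zeta_0)\,dt\le\varepsilon/(\kappa\theta)$. Take $s_0\le r$, and work on the maximal initial time interval on which $\diam x(t,E)\le s$. There $\rho(t,\zeta_0)\ge a_0\theta$. For $\xi\in E$, write
\begin{align*}
    \partial_t\bigl(x(\xi)-x(\zeta_0)\bigr)={}&\int_Iw(\xi,\zeta)\bigl[\phi(x(\zeta)-x(\xi))-\phi(x(\zeta)-x(\zeta_0))\bigr]d\zeta\\
    &+\int_I\bigl[w(\xi,\zeta)-w(\zeta_0,\zeta)\bigr]\phi(x(\zeta)-x(\zeta_0))\,d\zeta.
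\end{align*}
Let $\Delta(t)=|x(t,\xi)-x(t,\zeta_0)|$. Lemma~\ref{lem:pair}, the Lipschitz continuity of $\psi$, and \eqref{eqn:psi} at the label $\zeta_0$ give
\[
    \dot\Delta\le\Delta\Bigl(-\frac{\kappa a_0\theta}2+C\sqrt{D(t,\zeta_0)}+C\Delta\Bigr)+C\sqrt{D(t,\zeta_0)}.
\]
Put $\lambda=\kappa a_0\theta/4$ and require $Cs_0\le\lambda$. Then $\dot\Delta\le-\lambda\Delta+C\sqrt{D(t,\zeta_0)}$. By Cauchy--Schwarz in time,
\[
    \Delta(t)\le\frac s4+C\Bigl(\frac{\varepsilon}{2\lambda\kappa\theta}\Bigr)^{1/2}\le\frac s3
\]
if $\varepsilon$ is small. Thus $\diam x(t,E)\le2s/3$, and the maximal interval is all of $[0,T]$.
\end{proof}

We combine the last two lemmas by starting from a reachable profile of nearly minimal variance. From such a profile, no control can dissipate enough variance to open a well-placed joint.

\begin{proposition}\label{prop:dense}
Let $w_0\in\Wcal$ be positive, let $\delta>0$, and let $\mathcal O\subset\Xcal$ be open and nonempty. There are an initial profile in $\mathcal O$ and a symmetric control with $\|w(t)-w_0\|_\infty\le\delta$ such that $\diam x(T,I)\le1/2$ for some $T$. The control is row-stochastic if $w_0$ is.
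\end{proposition}

\begin{proof}
Choose $\kappa$ with $\kappa\le w_0\le\kappa^{-1}$. Shrinking $\mathcal O$, we may assume that its profiles take values in one ball $\Omega$. Call $w\in\Wcal$ \emph{allowed} if $\|w-w_0\|_\infty\le\delta$, if $\kappa\le w\le\kappa^{-1}$, and if $w$ is row-stochastic whenever $w_0$ is. Choose $K$ so large that $\Pi w_0$ is allowed for every choice of joints. Put $\theta=1/(2nK)$, and take $s\le1/(4K)$ and $\varepsilon$ as in Lemma~\ref{lem:anchor}.

Let $\mathcal R$ be the set of profiles reachable from $\mathcal O$ in finite time by symmetric controls with allowed values. This set is invariant under the allowed flows. It is open, because the flow maps are homeomorphisms. Let $V=\inf_{\mathcal R}\Var$, and choose $y\in\mathcal R$ with $\Var(y)<V+\varepsilon$. By \eqref{eqn:dissipation}, after running the kernel $w_0$ for a suitable time we may also assume
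\begin{equation}\label{eqn:lowD}
    \iint_{I^2}a\bigl(|y(\zeta)-y(\xi)|\bigr)|y(\zeta)-y(\xi)|^2\,d\zeta\,d\xi\le\frac{a_0\theta^2s^2}{128}.
\end{equation}

\medskip
\noindent\textbf{Placing the joints:} For each $k\le K$, some set $S\subset(\frac{k-1}K,\frac kK)$ of measure at least $2\theta$ has all its opinions in one cell. By \eqref{eqn:lowD}, there is $\xi_k\in S$ with $\int_S|y-y(\xi_k)|^2\le\theta s^2/256$. By Chebyshev's inequality, the compact set
\[
    E_k:=\{\zeta\in I:|y(\zeta)-y(\xi_k)|\le s/16\}
\]
has measure at least $\theta$. It is a neighbourhood of $\xi_k$, so we can choose the joint $J_k$ inside $E_k$. Let $w=\Pi w_0$ for these joints.

\medskip
\noindent\textbf{Shrinking the blocks:} Choose $\eta$ so small that every homeomorphism $\sigma$ with $\|\sigma-\mathrm{id}\|_\infty\le\eta$ satisfies
\[
    y\circ\sigma\in\mathcal R,\qquad\Var(y\circ\sigma)<V+\varepsilon,\qquad\max_k\diam(y\circ\sigma)(E_k)\le s/4.
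\]
For large $T$, Lemma~\ref{lem:collapse} provides such a $\sigma$ for which the solution with kernel $w$ and initial profile $y\circ\sigma$ has $\diam x(T,B_k)\le1/(4K+4)$ for all $k$.

Since $x(T)\in\mathcal R$, this solution has lost less than $\varepsilon$ of variance. Lemma~\ref{lem:anchor} therefore gives $\diam x(T,J_k)\le\diam x(T,E_k)\le1/(4K)$. The $K+1$ blocks and the $K$ joints form a chain of closed intervals covering $I$, so $\diam x(T,I)\le1/2$. As $x(T)\in\mathcal R$, the proposition follows.
\end{proof}

\section{Graphon Control to Consensus}\label{sec:control}

It remains to produce the perturbation of the profile by acting on the network alone. Let $\mathcal S$ be the Banach space of continuous symmetric functions on $I^2$ whose rows have integral zero. To first order, adding $u\in\mathcal S$ to the kernel moves the profile in the direction
\[
    \mathcal Lu(\xi):=\int_Iu(\xi,\zeta)\,\phi\bigl(x_0(\zeta)-x_0(\xi)\bigr)\,d\zeta.
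\]
Symmetric pair forces exert no net force or torque. Hence $\mathcal Lu$ is $L^2$-orthogonal to the finite-dimensional space
\[
    \mathcal N:=\{Mx_0+v:\ M\text{ a skew-symmetric matrix},\ v\in\Rbb^d\}\subset\Xcal.
\]
The next lemma shows that there is no other restriction. It is a continuum form of the duality between infinitesimal and static rigidity of frameworks; see \cite{AR} for infinitesimal rigidity in the finite setting.

\begin{lemma}\label{lem:rigidity}
If $x_0$ is locally spanning, then $\mathcal L\mathcal S+\mathcal N=\Xcal$.
\end{lemma}

\begin{proof}
Let $\Theta(\xi,\zeta):=\bigl(\phi(x_0(\zeta)-x_0(\xi)),1\bigr)\in\Rbb^{d+1}$. For $P=(p,q)\in C(I;\Rbb^{d+1})$, define
\[
    u_P(\xi,\zeta):=P(\xi)\cdot\Theta(\xi,\zeta)+P(\zeta)\cdot\Theta(\zeta,\xi),
    \qquad
    \mathcal TP(\xi):=\int_Iu_P(\xi,\zeta)\Theta(\xi,\zeta)\,d\zeta.
\]
The operator $\mathcal T$ is the sum of a compact integral operator and multiplication by the continuous matrix $\Gamma(\xi)=\int_I\Theta(\xi,\zeta)\otimes\Theta(\xi,\zeta)\,d\zeta$. This matrix is positive definite. Indeed, suppose that a vector $(p,q)$ is orthogonal to $\Theta(\xi,\zeta)$ for all $\zeta$. Taking $\zeta=\xi$ gives $q=0$, and taking $\zeta\in N_\xi$ then gives $p=0$. Hence $\mathcal T$ is Fredholm of index zero on $C(I;\Rbb^{d+1})$. Furthermore,
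\[
    \int_IP'\cdot\mathcal TP\,d\xi=\frac12\iint_{I^2}u_Pu_{P'}\,d\xi\,d\zeta.
\]
Thus $\ker\mathcal T=\{P:u_P=0\}$, and the range of $\mathcal T$ is contained in the $L^2$-orthogonal complement of the kernel. The two spaces have the same finite codimension, so they are equal.

Suppose that $u_P=0$. The diagonal gives $q=0$, and then
\begin{equation}\label{eqn:flex}
    \bigl(p(\zeta)-p(\zeta')\bigr)\cdot\bigl(x_0(\zeta)-x_0(\zeta')\bigr)=0\qquad\text{for all }\xi\in I\text{ and }\zeta,\zeta'\in N_\xi.
\end{equation}
Fix $\xi$ and choose $\zeta_0,\dots,\zeta_d\in N_\xi$ with affinely independent opinions. There is a unique pair $(M,v)$ with $p(\zeta_i)=Mx_0(\zeta_i)+v$ for all $i$. By \eqref{eqn:flex} and polarization, $M$ is skew-symmetric. For $\zeta\in N_\xi$, the vector $p(\zeta)-Mx_0(\zeta)-v$ is then orthogonal to every $x_0(\zeta)-x_0(\zeta_i)$, so it vanishes. The same labels $\zeta_i$ serve for all $\xi'$ near $\xi$. Therefore $(M,v)$ is locally constant in $\xi$, and $p\in\mathcal N$.

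Now let $f\in\Xcal$ be orthogonal to $\mathcal N$. We have shown that $(f,0)=\mathcal TP$ for some $P$. This says precisely that $u_P\in\mathcal S$ and $\mathcal Lu_P=f$.
\end{proof}

To pass to the nonlinear equation we use Graves' theorem \cite{Graves}. It states that if a $C^1$ map $\Psi$ between Banach spaces has a surjective derivative at $0$, then there is $c>0$ such that $\Psi$ maps the ball of radius $\delta$ about $0$ onto a set containing the ball of radius $c\delta$ about $\Psi(0)$, for all small $\delta$.

\begin{lemma}\label{lem:pulse}
Let $x_0$ be locally spanning and $w_0\in\Wcal$. For $u\in\mathcal S$, let $x^u$ be the solution with kernel $w_0+u$. For every sufficiently small $\tau>0$ there is $c_\tau>0$ with the following property. If $\delta\in(0,1]$ and $y\in\Xcal$ satisfy $\|y-x^0(\tau)\|_\infty\le c_\tau\delta$, then $y$ is a rigid motion of $x^u(\tau)$ for some $u\in\mathcal S$ with $\|u\|_\infty\le\delta$.
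\end{lemma}

\begin{proof}
The derivative of $\phi$ is uniformly continuous, so the vector field is $C^1$ on $\Xcal\times\mathcal S$. Hence the map
\[
    \Psi(u,M,v):=e^Mx^u(\tau)+v,
\]
with $M$ skew-symmetric, is $C^1$. The variational equation shows that $\tau^{-1}\partial_ux^u(\tau)|_{u=0}\to\mathcal L$ in operator norm as $\tau\to0$. The operator $(u,M,v)\mapsto\Psi'(0)(u/\tau,M,v)$ therefore converges in norm to $(u,M,v)\mapsto\mathcal Lu+Mx_0+v$, which is surjective by Lemma~\ref{lem:rigidity}. Surjective operators form an open set, so Graves' theorem applies for small $\tau$. Decreasing $c_\tau$ extends the conclusion to all $\delta\le1$.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\phi$ satisfy Assumption~\ref{ass:phi}, let $x_0\in C(I;\Rbb^d)$ be locally spanning, and let $\delta\in(0,1]$.
\begin{enumerate}[(i)]
    \item \emph{(General graphons.)} For every $w_0\in\Wcal$ there is a symmetric control with
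    \[
        \sup_{t\ge0}\|w(t)-w_0\|_\infty\le\delta
    \]
    under which the population reaches consensus at $\overline x_0$, exponentially fast. If $w_0$ is row-stochastic, so is every $w(t)$. If $w_0$ is positive, then $w(t)=w_0$ for all large $t$.
    \item \emph{(The mean-field graphon.)} Let $w_0\equiv1$. There is $\tau_0=\tau_0(\phi,x_0)>0$ such that, for each $\tau\in(0,\tau_0]$, the control can be taken equal to a single Lipschitz kernel on $[0,\tau)$ and to $1$ afterwards. If $x_0$ is Lipschitz, it can also be arranged that
    \[
        \diam x(t,I)\le\tfrac12\,e^{-a_0(t-C\delta^{-3})}\qquad\text{for }t\ge C\delta^{-3},
    \]
    where $C$ depends only on $\phi$, $x_0$ and $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} If $w_0$ is not positive, replace it by $(1-\lambda)w_0+\lambda$ with small $\lambda>0$, and halve $\delta$. We may thus assume that $w_0$ is positive and, decreasing $\delta$, that $\delta<\min w_0$.

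Take $\tau$ as in Lemma~\ref{lem:pulse}. Apply Proposition~\ref{prop:dense} to the open ball of radius $c_\tau\delta$ about $x^0(\tau)$. We obtain a profile $y$ in that ball and a control that takes $y$ to diameter at most $1/2$. By Lemma~\ref{lem:pulse}, a kernel $w_0+u$ with $u\in\mathcal S$ and $\|u\|_\infty\le\delta$ takes $x_0$ to a rigid motion of $y$ at time $\tau$. This kernel is nonnegative and has the same row integrals as $w_0$.

Follow it by the control found for $y$. Since the dynamics commute with rigid motions, the diameter falls to at most $1/2$. From then on use $w_0$. Lemma~\ref{lem:basic}(iii) gives exponential convergence to consensus, and Lemma~\ref{lem:basic}(ii) identifies the limit as $\overline x_0$.

\emph{(ii)} Let $y=x^0(\tau)$. Choose $\eta\in(0,1)$ so that $|y(\xi)-y(\xi')|\le c_\tau\delta$ whenever $|\xi-\xi'|\le\eta$. Apply Lemma~\ref{lem:collapse} with $w\equiv1$, the single block $I$, and $T=C_1\eta^{-3}$. The exponent in \eqref{eqn:collapse} is $-(cC_1-C\sqrt{C_1})\eta^{-2}$. For a large $C_1$ independent of $\eta$, the uncontrolled solution starting from $y\circ\sigma$ therefore has diameter at most $1/4$ at time $T$.

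By Lemma~\ref{lem:pulse}, a kernel $1+u$ with $\|u\|_\infty\le\delta$ takes $x_0$ to a rigid motion of $y\circ\sigma$ at time $\tau$. Replace this kernel by $\Pi(1+u)$, which is Lipschitz, row-stochastic and within $\delta$ of $1$. If the mesh in \eqref{eqn:Pi} is fine enough, the diameter at time $\tau+T$ is still at most $1/2$, and Lemma~\ref{lem:basic}(iii) applies.

If $x_0$ is Lipschitz, so is $y$, because all agents follow one Lipschitz vector field. We may then take $\eta=c\delta$, which gives $\tau+T\le C\delta^{-3}$.
\end{proof}

\begin{remark}\label{rmk:finite}
The conclusion passes to large finite networks. Replace $x_0$ and the control by their cell averages on a grid of $N$ agents, as in \cite{MS}. The averages converge uniformly, so the $N$-agent solutions converge uniformly on bounded time intervals. For all large $N$, their diameter therefore falls below $1/2$ after the last switch. The final kernel is positive, and the proof of Lemma~\ref{lem:basic}(iii) gives consensus.

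The continuity of $x_0$ cannot be dropped: a profile taking two values at distance at least one is stationary for every control.
\end{remark}

\section{Steering the Consensus under an Attention Cap}\label{sec:steering}

Symmetric controls conserve the mean. We now take $d=1$ and allow all measurable controls with values in the directed class $\Ucal_\Lambda$ of \eqref{eqn:U}. Fix $x_0\in\Xcal$. Let $\Mcal_\Lambda$ be the set of means $\overline x(t)$ attained by such controls at finite times. It is an interval containing $\overline x_0$. Let $\Ccal_\Lambda$ be the set of attainable consensus values.

Let $\mu_t$ be the law of the uncontrolled solution, with $w\equiv1$. We say that the uncontrolled population \emph{splits with parameters $(z_-,z_+,m)$} if some weak limit point $\mu_\infty$ of $\mu_t$, as $t\to\infty$, satisfies
\[
    \mu_\infty([p,p+1])=0,\qquad m:=\mu_\infty((p+1,\infty))\in(0,1)
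\]
for some $p$, and $z_-$ and $z_+$ are the barycentres of $\mu_\infty$ below $p$ and above $p+1$. Note that $z_+-z_->1$.

The next lemma moves the mean by towing one camp towards the other. Its proof applies Theorem~\ref{thm:main}(i) to a heterogeneous kernel of Metropolis type, for which the upper camp behaves as if it were very heavy.

\begin{lemma}\label{lem:towing}
If the uncontrolled population splits with parameters $(z_-,z_+,m)$, then for every $\Lambda>1$,
\[
    \sup\Mcal_\Lambda\ge z_+-(1-m),\qquad\inf\Mcal_\Lambda\le z_-+m.
\]
\end{lemma}

\begin{proof}
By reflection it suffices to prove the first bound. By Ryff's theorem \cite{Ryff}, $x_0=x_0^*\circ\varpi$ almost everywhere, where $x_0^*$ is the nondecreasing rearrangement of $x_0$ and $\varpi$ preserves Lebesgue measure. The profile $x_0^*$ is continuous, because the law of $x_0$ has an interval as its support. Composing a control for $x_0^*$ with $\varpi$ in both labels gives a control for $x_0$ with the same means. We may therefore assume that $x_0$ is nondecreasing.

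Run $w\equiv1$ up to a time $t_j$, where $\mu_{t_j}\to\mu_\infty$. The profile remains continuous and nondecreasing. At that time set
\[
    B:=\{x\le p\}=[0,\alpha],\qquad A:=\{x\ge p+1\}=[\alpha+g,1].
\]
Here $g>0$. As $j\to\infty$, we have $g\to0$ and $|A|\to m$, and the mean opinion $z_A$ of $A$ tends to $z_+$. Below, $j$ is large and all implied constants are independent of $j$.

\medskip
\noindent\textbf{Tightening the camps:} Regard $B$ as a population by itself, rescaled to $I$. Theorem~\ref{thm:main}(ii) with $\delta=g$ gives a control that takes it to consensus; if its profile is constant, take the control $1$. Transport this control back to $B\times B$, multiply its time variable by $|B|/(1-g)$, and call the result $v_B$. Define $v_A$ in the same way. Apply
\[
    w(t,\xi,\zeta)=\frac{v_B\bigl(t,\min\{\xi,\alpha\},\zeta\bigr)\mathbf 1_B(\zeta)+v_A\bigl(t,\max\{\xi,\alpha+g\},\zeta\bigr)\mathbf 1_A(\zeta)}{1-g}.
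\]
This kernel is row-stochastic and at most $(1+g)/(1-g)\le\Lambda$. Its rows depend continuously on $\xi$, so the profile stays continuous. The convex hulls of the two camps shrink, so the camps never interact. After a finite time each camp has diameter at most $g$, and the mean opinion of $A$ is still $z_A$. We reset the clock to zero at that time.

\medskip
\noindent\textbf{An auxiliary trajectory:} Let $A^\circ=[\alpha+2g,1]$. Let $h$ be the continuous function equal to $1$ on $[0,\alpha+g]$, equal to $1/g$ on $A^\circ$, and affine in between. Put $Z=\int h$ and $H(\xi)=Z^{-1}\int_0^\xi h$. Define $v_0\in\Wcal$ by
\[
    v_0\bigl(H(\xi),H(\zeta)\bigr)=\frac Z{\max\{h(\xi),h(\zeta)\}}.
\]
Apply Theorem~\ref{thm:main}(i) to the graphon $v_0$ and the profile $x(0)\circ H^{-1}$, with $\delta=g^2$, and call the resulting control $v$. In the original labels we obtain a solution $x$ that reaches consensus, with kernel
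\[
    \widetilde w(t,\xi,\zeta)=v\bigl(t,H(\xi),H(\zeta)\bigr)\frac{h(\zeta)}Z\ge0,
    \qquad
    \Bigl|\widetilde w(t,\xi,\zeta)-\min\Bigl\{1,\frac{h(\zeta)}{h(\xi)}\Bigr\}\Bigr|\le g.
\]
Let $t^*<\infty$ be the first time at which $\min_Ax-\max_Bx=1$. Up to $t^*$ the camps do not interact, so the external force on each is $O(g)$. Lemma~\ref{lem:basic}(iii), with $(E,S)=(B,B)$ and $(E,S)=(A,A^\circ)$, shows that both camps keep diameter $O(g)$.

The function $h(\xi)\widetilde w(t,\xi,\zeta)$ is symmetric. Hence the quantity
\[
    g\int_Ihx\,d\xi=\int_{A^\circ}x\,d\xi+O(g)
\]
is conserved, and the opinions of $A$ stay within $O(g)$ of $z_A$. At time $t^*$, those of $B$ are within $O(g)$ of $z_A-1$. Therefore
\begin{equation}\label{eqn:mean}
    \overline x(t^*)=z_A-|B|+O(g).
\end{equation}

\medskip
\noindent\textbf{Admissibility:} We modify $\widetilde w$ on $[0,t^*]$ without changing any velocity. First set it equal to $1$ on $A\times B$, where the interaction vanishes. Every row now lies in $[0,1+g]$ and is at least $1-g$ on $B\cup A^\circ$. Its integral is thus within $3g$ of one.

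Fix $(t,\xi)$. Let $f_B$ and $f_A$ be the averages of $\phi(x(t,\cdot)-x(t,\xi))$ over $B$ and over $A^\circ$. If $x(t,\xi)\le\max_Bx$, then $f_A=0$. If $x(t,\xi)\ge\min_Ax$, then $f_B=0$. Otherwise $f_B\le0\le f_A$. In every case some convex combination $k$ of $\mathbf 1_B/|B|$ and $\mathbf 1_{A^\circ}/|A^\circ|$, which can be chosen measurably in $(t,\xi)$, exerts no force on $\xi$.

Add to the row the multiple of $k$ that makes its integral one. This changes the row by $O(g)$, and only on $B\cup A^\circ$. The resulting kernel is row-stochastic and lies in $[0,1+O(g)]$, so it belongs to $\Ucal_\Lambda$. Hence the mean \eqref{eqn:mean} lies in $\Mcal_\Lambda$. Letting $j\to\infty$ completes the proof.
\end{proof}

Once the mean is in place, Theorem~\ref{thm:main} produces consensus without moving it.

\begin{theorem}\label{thm:steering}
Let $\phi$ satisfy Assumption~\ref{ass:phi}, let $x_0\in C(I;\Rbb)$, and let $\Lambda>1$.
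\begin{enumerate}[(i)]
    \item \emph{(Attainable consensus values.)} We have
    \[
        \{\overline x_0\}\cup\operatorname{int}\Mcal_\Lambda\ \subset\ \Ccal_\Lambda\ \subset\ \overline{\Mcal_\Lambda}.
    \]
    Each value in the first set is reached exponentially fast by a control that is Lipschitz in $\xi$, uniformly in $(t,\zeta)$, and equals $1$ for all large $t$.
    \item \emph{(A range independent of the cap.)} If the uncontrolled population splits with parameters $(z_-,z_+,m)$, then $\operatorname{int}\Mcal_\Lambda$, and hence $\Ccal_\Lambda$, contains the interval $(z_-+m,\,z_+-1+m)$ of length $z_+-z_--1$.

    If $\mu_t\to\sum_{i=1}^km_i\delta_{z_i}$, where $k\ge2$, $m_i>0$, $z_1<\dots<z_k$, $z_2-z_1>1$ and $z_k-z_{k-1}>1$, then these sets contain $(z_1+1-m_1,\,z_k-1+m_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} A consensus value is a limit of means, which gives the second inclusion. The value $\overline x_0$ is attained by Theorem~\ref{thm:main}(ii) with $\delta\le\Lambda-1$, the case of a constant profile being trivial.

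Let $x_\infty\in\operatorname{int}\Mcal_\Lambda$, say with $x_\infty>\overline x_0$. Choose a control with $\overline x(t_1)>x_\infty$ at some time $t_1$. As in \cite[Section~4]{MS}, mollify it periodically in $\xi$. The mollified controls remain in $\Ucal_\Lambda$, are Lipschitz in $\xi$, and converge in $L^2([0,t_1]\times I^2)$. By Gr\"onwall's inequality, the corresponding states converge in $C([0,t_1];L^2(I))$. Some mollified control therefore also gives $\overline x(t_1)>x_\infty$.

Stop this control when the mean equals $x_\infty$. The profile is continuous at that time. Either it is constant, or Theorem~\ref{thm:main}(ii) takes it to consensus at its mean $x_\infty$.

\emph{(ii)} The set $\Mcal_\Lambda$ is an interval, so the first claim follows from Lemma~\ref{lem:towing}. For the second, apply the lemma to the lowest gap and to the highest gap.
\end{proof}

\begin{remark}\label{rmk:upper}
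Every $w\in\Ucal_\Lambda$ satisfies $\int_I|w-1|\,d\zeta\le2(\Lambda-1)$. As $\Lambda\downarrow1$, controlled solutions therefore converge uniformly to the uncontrolled one on bounded time intervals. By Lemma~\ref{lem:basic}(i), $\Ccal_\Lambda$ eventually lies in any given neighbourhood of the uncontrolled range of opinions at any given time. If the extreme uncontrolled opinions converge to $z_1$ and $z_k$, the last interval in (ii) is thus optimal in this limit, up to less than one confidence radius at each end.
\end{remark}

Finally we return to the cost \eqref{eqn:J}. The controls of \cite{MS} satisfy the further constraint that the curve $\xi\mapsto w(t,\xi,\cdot)\in L^2(I)$ have total variation at most $R$. The next corollary shows that, for $\beta>0$ and large $R$, minimizers spend all but a bounded amount of time close to consensus and close to uniform attention. This is the behaviour seen in the bounded-confidence experiment of \cite{MS}.

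\begin{corollary}\label{cor:optimal}
Under the hypotheses of Theorem~\ref{thm:steering}, fix $\xtar\in\Rbb$. There are $R_0,C<\infty$ such that, for all $R\ge R_0$, $T>0$ and $\beta,\gamma\ge0$, every minimizer $(x^\star,w^\star)$ of \eqref{eqn:J} satisfies
\[
    \int_0^T\Bigl(\Var(x^\star(t))+\beta\|w^\star(t)-1\|_{L^2(I^2)}^2\Bigr)dt+\gamma|\overline x^\star(T)-\xtar|^2\le C(1+\beta+\gamma).
\]
If $\xtar\in\{\overline x_0\}\cup\operatorname{int}\Mcal_\Lambda$, the right-hand side can be replaced by $C(1+\beta+\gamma e^{-T/C})$.
\end{corollary}

\begin{proof}
Row-stochastic kernels satisfy $\|w\|_{L^2}^2=1+\|w-1\|_{L^2}^2$, so the left-hand side is $J[x^\star,w^\star]-\beta T$. Compare with a control from Theorem~\ref{thm:steering}(i). Take its consensus value to be $\overline x_0$ for the first claim and $\xtar$ for the second. Its receiver variation is at most its Lipschitz constant in $\xi$, which we take as $R_0$. It equals $1$ after a finite time, and its solution converges exponentially. Both bounds follow.
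\end{proof}

\section{Appendix: A Fragmenting Population}\label{sec:example}

In view of Corollary~\ref{cor:generic}, it is worth checking that continuous profiles can fragment at all. This appendix gives a Lipschitz example, which also shows that a weak control needs a long time. Take $d=1$ and $\phi(z)=z(1-z^2)_+^2$. For $g\in(0,1)$, let $x_0$ equal $-\frac34$ on $[0,\frac{1-g}2]$, equal $\frac34$ on $[\frac{1+g}2,1]$, and be affine in between.

\begin{proposition}\label{prop:lower}
There are $c,\delta_0>0$ such that the following hold for all sufficiently small $g$.
\begin{enumerate}[(i)]
    \item Let $0<\delta\le\delta_0$, and let $w\ge0$ be bounded and measurable with $\int_I|w(t,\xi,\zeta)-1|\,d\zeta\le\delta$ for all $(t,\xi)$. Then $\Var(x(t))\ge1/2$ for $t\le c/\delta$.
    \item For $w\equiv1$, we have $\Var(x(t))\ge1/2$ for all $t$. The population splits with $m=1/2$ and $z_\pm=\pm\frac34+O(g)$.
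\end{enumerate}
\end{proposition}

\begin{proof}
We treat both items together, with $\delta=0$ in (ii). Let $\mu_t$ now denote the law of $x(t)$, which is supported in $[-\frac34,\frac34]$. Put $F_\mu(y)=\int\phi(z-y)\,d\mu(z)$. Every agent satisfies $|\partial_tx-F_{\mu_t}(x)|\le\delta$.

Let $\mu_*$ give mass $1/2$ to each of $\pm\frac34$. Since $\phi'<0$ on $[\frac12,1)$, the odd function
\[
    F_{\mu_*}(y)=\tfrac12\bigl[\phi(\tfrac34-y)-\phi(\tfrac34+y)\bigr]
\]
is positive on $(0,\frac34)$ and has a positive derivative at $0$. Both $\phi$ and $\phi'$ are Lipschitz. There are therefore $\varepsilon,k>0$ and $b\in(0,\frac35)$ such that every law $\mu$ on $[-\frac34,\frac34]$ at Wasserstein distance $W_1(\mu,\mu_*)\le\varepsilon$ has variance at least $1/2$ and satisfies
\[
    F_\mu'\ge k\ \text{ on }[-b,b],\qquad\sgn(y)F_\mu(y)\ge2k\ \text{ for }b\le|y|\le\tfrac35.
\]
Let $\delta_0=\min\{k,1\}$, and work on the maximal initial time interval on which $W_1(\mu_t,\mu_*)\le\varepsilon$.

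An agent with $b\le|x|\le\frac35$ moves outwards with speed at least $k$. Hence the agents starting at $\pm\frac34$ never enter $[-\frac35,\frac35]$. Moreover, an agent found in this interval at a time $t\ge1/k$ stayed in $[-b,b]$ throughout $[0,t-1/k]$. During that period, the distance $\Delta$ between two such agents obeys $\dot\Delta\ge k\Delta-2\delta$ and $\Delta\le2b$. Thus $\Delta(0)\le C(\delta+e^{-kt})$. The slope of $x_0$ on the middle interval is $3/(2g)$, so
\begin{equation}\label{eqn:bridge}
    \mu_t\bigl([-\tfrac35,\tfrac35]\bigr)\le Cg\,(\delta+e^{-kt}).
\end{equation}
This also holds for $t<1/k$, when the left-hand side is at most $g$.

Let $e(t)=\int_I(\frac34-|x(t,\xi)|)\,d\xi$. Symmetrizing gives
\[
    \dot e\le\delta-\frac12\iint_{I^2}\bigl(\sgn x(\xi)-\sgn x(\zeta)\bigr)\,\phi\bigl(x(\zeta)-x(\xi)\bigr)\,d\zeta\,d\xi.
\]
The integrand vanishes unless one of the two opinions lies in $(-\frac12,\frac12)$. By \eqref{eqn:bridge} and $e(0)\le g$, we obtain $e(t)\le C(g+\delta t)$. The agents starting at $\pm\frac34$ keep their signs, so
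\[
    W_1(\mu_t,\mu_*)\le e(t)+\tfrac32g\le C(g+\delta t).
\]
If $g$ and $c$ are small, this is at most $\varepsilon/2$ while $\delta t\le c$. The maximal interval therefore contains all such $t$, which proves both variance bounds.

For $w\equiv1$, the law is even. By \eqref{eqn:bridge}, each of its limit points gives no mass to $(-\frac35,\frac35)$. The bound $e(t)\le Cg$ then gives the stated barycentres.
\end{proof}

For this population, Theorem~\ref{thm:steering} places the consensus anywhere in an interval $(-\frac14+O(g),\frac14-O(g))$, whatever the cap $\Lambda>1$. The least time in which a control with $\|w-1\|_\infty\le\delta$ brings its diameter down to $1/2$ lies between $c\delta^{-1}$ and $C\delta^{-3}$ for small $\delta$. We do not know the optimal exponent for general Lipschitz data, nor whether the control in Theorem~\ref{thm:main} can be taken independent of time.

\end{document}
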